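# Fair trading mechanisms and the approximate core in fractional endowment exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close fair mechanisms can come to the core when agents with strict ordinal preferences exchange fractional endowments and objects may have many copies. With $m\ge3$ objects, every balanced trading mechanism of Yu and Zhang limits the gain that all members of a coalition can secure to an explicit $\gamma_m=1-(\ln 4)/m+O(m^{-2})$. No mechanism satisfying bounded envy has a better worst-case guarantee. When the number of objects is unrestricted, coalitional gains can always be kept within $\varepsilon$, with bounded envy violated by at most $\delta$, if and only if $\varepsilon+\delta\ge1$. If envy is restricted only between agents with equal endowments, the threshold remains $1$ under individual rationality and falls to exactly $1/e$ without it.

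**Keywords:** fractional endowments; trading mechanism; core; envy

**JEL Classification:** C71, C78, D63

## 1 Introduction

Fairness and stability are both natural demands on a mechanism that reallocates private property. The first asks that differences in what agents receive be explained by differences in what they bring. The second asks that no group do better by trading on its own. This paper measures the conflict between them.

We work in the *fractional endowment exchange* (FEE) model of Yu and Zhang (2020). Their *balanced trading mechanisms* (BTMs) extend both top trading cycles (TTC; Shapley and Scarf, 1974) and the probabilistic serial mechanism (PS; Bogomolnaia and Moulin, 2001). Every BTM is individually rational (IR) and sd-efficient. Their Equal-BTM also satisfies *bounded envy*, which implies equal-endowment no envy (EENE).

IR answers objections by single agents, and sd-efficiency answers those of the grand coalition. The natural improvement is to answer every coalition, as TTC does. Doing so exactly is incompatible with EENE (Basteck, 2018; Yu and Zhang, 2025). This leaves open whether the failure is slight, whether another fair mechanism would do better, and whether tolerating a little envy would repair it.

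We measure coalitional gains on the scale that Yu and Zhang use for envy. An allocation is in the *$\varepsilon$-core* if no coalition can give each member a stochastically dominating assignment that adds more than $\varepsilon$ to one of her upper contour sets.

Our first result is that the worst-case guarantee of BTMs cannot be improved. To every set $W$ of admissible endowments we attach a number $\kappa(W)$. Every BTM selects from the $\kappa(W)$-core, and no IR mechanism satisfying either EENE or asymptotic strategy-proofness guarantees a smaller number (Proposition 1). With $m\ge3$ objects, the largest value of $\kappa$ is the root $\gamma_m\in(0,1)$ of
$$\gamma^{\lfloor (m-1)/2\rfloor}+\gamma^{\lceil (m-1)/2\rceil}=1. \tag{1}$$
When all agents have the same endowment, it is $c_m=(1-\frac1{m-1})^{m-1}$ (Proposition 2). Bounded envy forces $\gamma_m$ even without IR (Proposition 3).

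We then relax the fairness axioms by an additive $\delta$ and find the entire trade-off (Propositions 4 and 5, Corollary 2). Over all economies, with no bound on the number of objects, it is as follows.

| Requirement besides the $\varepsilon$-core | Always attainable if and only if |
|---|---|
| $\delta$-bounded envy, with or without IR | $\varepsilon+\delta\ge1$ |
| $\delta$-EENE and IR | $\varepsilon+\delta\ge1$ |
| $\delta$-EENE | $\varepsilon+\delta\ge1/e$ |

Sd-efficiency can be added to each row at no cost. These lower bounds use objects with many copies, as the FEE model allows. For IR allocations in the exact core, we show that envy arbitrarily close to one can be unavoidable even with a single copy of each object (Proposition 6).

After a discussion of earlier work, Section 2 sets up the model. Section 3 studies BTMs, Section 4 derives the trade-off, and Section 5 lists open questions. Proofs are collected in the appendix.

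**Related literature.** Two papers are closest to ours. Basteck (2018) shows that sd-envy-freeness is incompatible with the weak sd-core from equal division, and that this core contains IR and sd-efficient allocations. For doubly stochastic endowments, Yu and Zhang (2025) prove that the weak core is nonempty but may contain no EENE allocation. Both conflicts concern the exact axioms, whereas we determine how far the axioms must be relaxed. Qin (2026) studies a trade-off between approximate core stability and envy-freeness up to one good in a different, cardinal model of many-to-one matching.

Our existence proofs use pseudo-markets (Hylland and Zeckhauser, 1979) and borrow several ideas. Obtaining core allocations from equilibria with slack (Mas-Colell, 1992) and passing to a limit follows Basteck (2018) and Yu and Zhang (2025). Mixing endowment income with equal income follows Echenique, Miralles and Zhang (2021). Buying the best object affordable with a random budget follows Nguyen, Teytelboym and Vardi (2025). The integral behind $1/e$ also appears in minimax-regret pricing (Bergemann and Schlag, 2008).

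## 2 The model and the approximate core

An **FEE economy** has a finite set $I$ of agents and a set $O$ of $m\ge3$ objects. Agent $i$ has a strict preference $\succ_i$ and an endowment $\omega_i\in\mathbb R_+^O$. For a vector $x$, write $x(U)=\sum_{o\in U}x_o$ and $|x|=x(O)$. We assume $|\omega_i|\le1$. The quotas $q=\sum_i\omega_i$ may be any nonnegative numbers. The **house allocation model** is the case in which all endowments are equal.

**Allocation.** A **reallocation** for $S\subseteq I$ is a family of nonnegative vectors $(y_i)_{i\in S}$ with $|y_i|=|\omega_i|$ and $\sum_{i\in S}y_i=\sum_{i\in S}\omega_i$. An **allocation** is a reallocation for $I$. Let $\mathcal U_i$ be the family of upper contour sets $\{o':o'\succsim_i o\}$, and define
$$\Delta_i(y,x)=\max_{U\in\mathcal U_i}\,[y(U)-x(U)].$$
When $|y|=|x|$, this is the supremum of $i$'s expected utility gain over all utilities in $[0,1]$ that represent $\succ_i$.

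Write $y\succsim_i^{sd}x$ if $y(U)\ge x(U)$ for all $U\in\mathcal U_i$. An allocation $p$ is **IR** if $p_i\succsim_i^{sd}\omega_i$ for all $i$. It is **sd-efficient** if no other allocation $p'$ has $p'_i\succsim_i^{sd}p_i$ for all $i$. Throughout, $\varepsilon,\delta\in[0,1]$.

**Definition 1.** An allocation $p$ satisfies **$\delta$-bounded envy** if, for all $i,j\in I$,
$$\Delta_i(p_j,p_i)\le\delta+\sum_{o\in O}(\omega_{j,o}-\omega_{i,o})^+.$$
It satisfies **$\delta$-EENE** if this holds whenever $\omega_i=\omega_j$.

Setting $\delta=0$ gives bounded envy and EENE.

**Definition 2.** A nonempty coalition $S$ **$\varepsilon$-blocks** $p$ if it has a reallocation $y$ with $y_i\succsim_i^{sd}p_i$ and $\Delta_i(y_i,p_i)>\varepsilon$ for every $i\in S$. The **$\varepsilon$-core** consists of the allocations that no coalition $\varepsilon$-blocks.

IR is not part of this definition. The **weak core** of Yu and Zhang (2025) is the set of IR allocations in the $0$-core.

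**Mechanism.** A mechanism chooses an allocation in each economy. We need only the following feature of BTMs. At each step, every remaining agent supplies part of her remaining endowment, possibly none, and receives the same amount of her favorite remaining object. An object remains until all of it has been supplied, and the procedure ends when none remains.

Following Yu and Zhang (2020), consider a sequence of economies with fixed objects, a fixed set of endowment vectors, and $|I^n|=n|I^1|$. It is *regular* if the share of agents with each endowment–preference pair has a positive limit. A mechanism is **asymptotically strategy-proof** if, along every regular sequence, the largest gain $\Delta_i$ from a unilateral misreport tends to zero.

**Examples.** In both examples the objects are $a,b,c$. Agent 1 ranks $a\succ c\succ b$, agent 2 ranks $b\succ c\succ a$, and many other agents rank $a\succ b\succ c$.

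**Example 1.** Everyone owns $(\frac14a,\frac12b,\frac14c)$. On average, the other agents receive almost exactly this bundle. EENE therefore limits agent 1 to about $\frac14$ of $a$, and agent 2 to about $\frac34$ of $b$. By pooling their endowments, the two can obtain $(\frac12a,\frac12c)$ and $b$, respectively. Each gains at least about $\frac14$.

**Example 2.** Agent 1 and half of the others own $b$. Agent 2 and the rest own $(\frac12a,\frac12c)$. IR leaves a typical other agent with almost exactly her endowment. EENE then gives agent 1 almost no $a$, and agent 2 at most about $\frac12$ of $b$. By swapping endowments, each gains at least about $\frac12$.

## 3 Core guarantee of balanced trading mechanisms

**Examples revisited.** In both examples, a majority with a common ranking caps what the two blockers receive. The blockers then trade so that each gains at a different point of that ranking. Such trades turn out to govern the worst case.

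**Definition 3.** Let $W$ be a nonempty set of endowment vectors. A **trade** on $W$ consists of a numbering $o_1,\dots,o_m$ of the objects and a nonempty finite family $(\mu_t,w_t,y_t,k_t)$ such that
$$\mu_t>0,\quad w_t\in W,\quad y_t\ge0,\quad |y_t|=|w_t|,\quad \sum_t\mu_t(y_t-w_t)=0.$$
With $O_k=\{o_1,\dots,o_k\}$, its **margin** is $\min_t[y_t(O_{k_t})-w_t(O_{k_t})]$. Let $\kappa(W)$ be the supremum of the margins of all trades on $W$.

A trade improves each participant on just one set of objects, while blocking requires stochastic dominance. The next lemma bridges this gap.

**Lemma 1.** *Let $0\le\varepsilon\le g<\kappa(W)$. There are a numbering of the objects, a finite set $J$ of agents with endowments in $W$, and indices $k_j<m$ with the following property. In any economy containing $J$, the coalition $J$ $\varepsilon$-blocks every allocation $p$ such that*
$$p_j(O_{k_j})\le\omega_j(O_{k_j})+g-\varepsilon\quad\text{for all }j\in J. \tag{2}$$

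### 3.1 Optimality of BTM

**Proposition 1.** *Consider the economies whose endowments all belong to $W$.*

1. *In each of them, every BTM selects an allocation in the $\kappa(W)$-core.*
2. *If $\varepsilon+\delta<\kappa(W)$, then in one of them every IR allocation satisfying $\delta$-EENE is $\varepsilon$-blocked. If $W$ is a singleton, IR can be dropped.*
3. *If $\varepsilon<\kappa(W)$, every IR and asymptotically strategy-proof mechanism selects an $\varepsilon$-blocked allocation in one of them.*

The proof of part 1 does not use the dominance requirement in Definition 2. Thus, whatever the agents' utilities in $[0,1]$, no coalition can raise every member's expected utility by more than $\kappa(W)$.

If every vector in $W$ involves at most one object, then $\kappa(W)=0$, because the participant whose object is numbered first cannot gain. In such economies, every BTM selects from the weak core.

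### 3.2 Worst-case endowments

**Proposition 2.** *With $m$ objects, the maximum of $\kappa(W)$ over all $W$ is the root $\gamma_m$ of (1). Its maximum over singletons is $c_m=(1-\frac1{m-1})^{m-1}$.*

Examples 1 and 2 correspond to $c_3=\frac14$ and $\gamma_3=\frac12$. As $m$ grows, $c_m$ increases strictly to $1/e$, while $\gamma_m=1-(\ln4)/m+O(m^{-2})$.

In Example 2, IR is what keeps the majority near their endowments. Under bounded envy, scarcity can do the same job.

**Proposition 3.** *If $\varepsilon+\delta<\gamma_m$, there is an economy with $m$ objects in which every allocation satisfying $\delta$-bounded envy is $\varepsilon$-blocked.*

Equal-BTM satisfies bounded envy and equals PS in the house allocation model (Yu and Zhang, 2020). Propositions 1–3 therefore give the following.

**Corollary 1.** *With $m$ objects, the least $\varepsilon$ for which a mechanism satisfying bounded envy always selects from the $\varepsilon$-core is $\gamma_m$, and Equal-BTM attains it. In the house allocation model, the least such $\varepsilon$ is $c_m$, and PS attains it.*

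## 4 The trade-off between envy and blocking

### 4.1 With individual rationality

To match the lower bounds when $\delta>0$, we divide each endowment into two parts. A fraction $1-\delta$ is exchanged unit for unit through menus common to all agents, which preserves bounded envy. The remaining fraction, together with the money saved on the first part, is spent in a market. The same prices govern both parts. We show that no coalition can strictly improve the market parts of all its members while doing as well on their menu parts.

**Proposition 4.** *For every $\delta\in[0,1]$, every economy has an IR and sd-efficient allocation in the $(1-\delta)$-core that satisfies $\delta$-bounded envy.*

### 4.2 Without individual rationality

Suppose that an agent has budget one and that some object is free. If the cheapest object in an upper contour set costs $\rho\ge1$, she can afford that set with probability $1/\rho$. Coming within $r$ of this benchmark on all upper contour sets at once costs at most
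$$\int_0^{1-r}\frac{dt}{t+r}=\ln\frac1r,$$
which is affordable at $r=1/e$. We let each agent reduce her shortfall $r$ until it reaches $\varepsilon$ or her budget runs out. In the first case no affordable lottery gains her more than $\varepsilon$. In the second, no affordable lottery dominates hers. Envy is at most the difference between two shortfalls.

**Proposition 5.** *If $\varepsilon+\delta>c_m$, every economy with $m$ objects has an sd-efficient allocation in the $\varepsilon$-core that satisfies $\delta$-EENE.*

By Propositions 1 and 2, this fails when $\varepsilon+\delta<c_m$, already in the house allocation model. Since $\gamma_m\to1$ and $c_m$ increases strictly to $1/e$, Propositions 1–5 yield the table in the introduction.

**Corollary 2.** *Consider all economies, with any number of objects.*

1. *An $\varepsilon$-core allocation satisfying $\delta$-bounded envy always exists if and only if $\varepsilon+\delta\ge1$. The same holds if IR is also required.*
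2. *An IR $\varepsilon$-core allocation satisfying $\delta$-EENE always exists if and only if $\varepsilon+\delta\ge1$.*
3. *An $\varepsilon$-core allocation satisfying $\delta$-EENE always exists if and only if $\varepsilon+\delta\ge1/e$.*

*Each statement remains true if sd-efficiency is also required.*

### 4.3 Envy in the weak core

At $\varepsilon=0$, Corollary 2 says that the weak core admits no envy guarantee below one. This persists in two much smaller classes of economies.

**Proposition 6.** *For every $\delta<1$, each of the following classes contains an economy in which no weak core allocation satisfies $\delta$-EENE:*

1. *house allocation economies with three objects and integer quotas;*
2. *economies with a doubly stochastic endowment matrix.*

Part 2 strengthens the impossibility of Yu and Zhang (2025), in their own model, from positive envy to envy arbitrarily close to the maximum.

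## 5 Concluding remarks

Three questions remain. First, under IR in the house allocation model, we know the endpoints $(\varepsilon,\delta)=(1/e,0)$ and $(0,1)$ of the frontier, but not the curve between them. Second, we have not determined the frontier for $\varepsilon>0$ when each object has a single copy. Third, Propositions 4 and 5 rest on fixed points, and we make no claim about the computation or incentive properties of the resulting mechanisms.

## Appendix A. Proofs

Let $K=m-1$. Given a numbering of the objects, call an agent *aligned* if she ranks $o_1\succ\dots\succ o_m$.

**Proof of Lemma 1.** Take a trade with margin above $g$. For large $N$, replace $\mu_t$ by $n_t=\lfloor N\mu_t\rfloor+1$, and $y_t$ by $w_t+(N\mu_t/n_t)(y_t-w_t)$. This is again a trade with margin above $g$. A positive margin implies $w_t(O\setminus O_{k_t})>0$, so $k_t<m$ and the new $y_t$ has mass both inside and outside $O_{k_t}$. Repeating each participant $n_t$ times, we may assume that all weights equal one.

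Next, replace each participant $(w,y,k)$ by $N'$ agents with endowment $w$ and index $k$. Put $s=|w|$ and $h=y(O_k)\in(0,s)$. Let $a$ range over the support of $y$ inside $O_k$, and $z$ over its support outside $O_k$. Let $N_{az}$ of the agents rank $a$ first and $z$ second, where the $N_{az}$ sum to $N'$ and
$$\frac{N_{az}}{N'}\to\frac{y_a}{h}\cdot\frac{y_z}{s-h}\quad\text{as }N'\to\infty.$$
Set $C_z=s\sum_aN_{az}-N'y_z$, so that $\sum_zC_z=N'h$. Give each of these $N_{az}$ agents $h_{az}=y_aC_z/(hN_{az})$ of $a$ and $s-h_{az}$ of $z$. The assignments sum to $N'y$. Since $C_z/N'\to hy_z/(s-h)$, we have $h_{az}\to h$. Hence $w(O_k)+g<h_{az}<s$ for large $N'$.

Use one such $N'$ for all participants, and let $J$ be the resulting set of agents. We have constructed a reallocation for $J$. Under (2), it raises each member's amount of her best object by more than $\varepsilon$, and the rest of her assignment is her second-best object. So it $\varepsilon$-blocks $p$. ∎

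**Proof of Proposition 1.** (1) Let $p$ be the outcome of a BTM. Number the objects in order of exhaustion, with zero-quota objects first and ties broken arbitrarily. Fix $i$ and $U\in\mathcal U_i$, and let $o_k$ be the last object of $U$. While $o_k$ remains, $i$ receives only objects in $U$. Once it is exhausted, she has supplied her whole endowment of $O_k$. Thus $p_i(U)\ge\omega_i(O_k)$. Since $U\subseteq O_k$, any $y_i\ge 0$ satisfies
$$y_i(O_k)-\omega_i(O_k)\ge y_i(U)-p_i(U).$$
A coalition that $\kappa(W)$-blocks $p$ would therefore give a trade with margin above $\kappa(W)$.

(2) Apply Lemma 1 with $\varepsilon+\delta<g<\kappa(W)$. For each $j\in J$, add $N$ aligned agents with endowment $\omega_j$. For every $k$, feasibility gives
$$\sum_{i\notin J}[p_i(O_k)-\omega_i(O_k)]\le|J|.$$
Under IR every term is nonnegative. So some added agent $i$ with endowment $\omega_j$ has $p_i(O_{k_j})\le\omega_j(O_{k_j})+|J|/N$. If $W$ is a singleton, averaging over all added agents gives this without IR. Since $O_{k_j}\in\mathcal U_i$, $\delta$-EENE implies
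$$p_j(O_{k_j})\le\omega_j(O_{k_j})+\delta+|J|/N.$$
For large $N$, this gives (2).

(3) Let $\psi$ be the mechanism. Apply Lemma 1 with $\varepsilon<g<\kappa(W)$, and fix $N$ with $|J|^2m!/N<g-\varepsilon$. For each $n$ and each $j\in J$, form a group $G_j$ of $n(N+m!)$ agents with endowment $\omega_j$. Independently in each group, assign preferences uniformly at random so that $n$ agents hold each of the $m!$ preferences and $nN$ further agents are aligned. Call this economy $\Gamma$.

Choose $i_j$ uniformly among the members of $G_j$ with preference $\succ_j$. Let $\Gamma_j$ be obtained from $\Gamma$ by making $i_j$ aligned, and put
$$X_j=\psi_{i_j}(\Gamma_j)(O_{k_j})-\omega_j(O_{k_j}).$$
In $\Gamma_j$, at most $n|J|m!$ agents are not aligned. As in part 2, the aligned agents' excesses on $O_{k_j}$ are nonnegative and sum to at most that number. By symmetry, given $\Gamma_j$, agent $i_j$ is uniform among the at least $nN$ aligned members of $G_j$. Thus $X_j\ge0$ and $\mathbb E X_j\le|J|m!/N$. For each $n$, fix a realization with $\sum_jX_j\le|J|^2m!/N$.

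For each $j$, the resulting economies $\Gamma_j$ form a regular sequence. Agent $i_j$ can turn $\Gamma_j$ into $\Gamma$ by her report, so asymptotic strategy-proofness gives
$$\psi_{i_j}(\Gamma)(O_{k_j})\le\omega_j(O_{k_j})+|J|^2m!/N+o(1).$$
For large $n$, the agents $i_j$ form a copy of $J$ that satisfies (2) in $\Gamma$. ∎

**Proof of Proposition 2.** (**All endowments**) Write $\gamma=\gamma_m$, $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$. Given a numbering, assign $o_k$ the price
$$P_k=\gamma^{k-1}\ \ (k\le K_1+1),\qquad P_k=1-\gamma^{m-k}\ \ (k\ge K_1+1).$$
The two formulas agree at $K_1+1$ by (1), and prices decrease from $1$ to $0$. For $k\le K$, let $d_k=P_k-P_{k+1}$. Put $l=k$ if $k\le K_1$, and $l=m-k$ otherwise. Then $d_k=(1-\gamma)\gamma^{l-1}$, and the numbers $P_{k+1}$ and $1-P_k$ are $\gamma^l$ and $1-\gamma^{l-1}$ in some order. Since $l\le K_2\le K_1+1$, (1) gives $\gamma^{l-1}+\gamma^l\ge1$. Hence
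$$\gamma d_k=(1-\gamma)\max\{P_{k+1},1-P_k\}.$$

Suppose that $|y|=|w|=s\le1$ and $y(O_k)-w(O_k)>\gamma$. Then $k\le K$, and
$$P\cdot(y-w)=\sum_{h=1}^Kd_h[y(O_h)-w(O_h)]>\gamma d_k-(1-P_k)\,w(O_k)-P_{k+1}\,[s-y(O_k)].$$
The right side is nonnegative because $w(O_k)+s-y(O_k)<1-\gamma$. This cannot hold for every participant in a trade, so $\kappa(W)\le\gamma$.

For the converse, let $\mathbf 1_k$ denote one unit of $o_k$. Take participants $k=1,\dots,K$, where participant $k$ has index $k$:

| | $\mu_k$ | $w_k$ | $y_k$ |
|---|---|---|---|
| $k\le K_1$ | $\gamma^{K_1-k}$ | $\mathbf 1_{k+1}$ | $\gamma\mathbf 1_k+(1-\gamma)\mathbf 1_m$ |
| $k>K_1$ | $\gamma^{k-K_1-1}$ | $(1-\gamma)\mathbf 1_1+\gamma\mathbf 1_{k+1}$ | $\mathbf 1_k$ |

Each gains $\gamma$. For $2\le k\le K$, the weighted amount of $o_k$ supplied by participant $k-1$ equals that received by participant $k$. Of $o_1$, the supply is $1-\gamma^{K_2}$ and the amount received is $\gamma^{K_1}$. Of $o_m$, they are $\gamma^{K_2}$ and $1-\gamma^{K_1}$. By (1), this is a trade.

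(**Singletons**) If $c>0$, $L\le K$ and $0=t_0\le t_1\le\dots\le t_L\le1-c$, then
$$\sum_{l=1}^L\frac{t_l-t_{l-1}}{t_l+c}\le K(1-c^{1/K}). \tag{3}$$
To see this, repeat $t_L$ until $L=K$. The ratios $(t_{l-1}+c)/(t_l+c)$ have product at least $c$, so their sum is at least $Kc^{1/K}$. The right side of (3) is below one exactly when $c>c_m$.

Suppose that a trade on $\{w\}$ has margin $c>c_m$. Let $L$ be the largest $k$ with $w(O_k)+c\le|w|$, so that $k_t\le L\le K$ for all $t$. Set $P_k=1/(w(O_k)+c)$ for $k\le L$, and $P_k=0$ otherwise. Then $P\cdot y_t\ge P_{k_t}y_t(O_{k_t})\ge1$ for all $t$, whereas $P\cdot w<1$ by (3). This contradicts $\sum_t\mu_t(y_t-w)=0$.

Conversely, let $\theta=1-1/K$. Let $w$ contain $\theta^{K-k}/K$ of $o_k$ for $k\le K$, and $\theta^K$ of $o_m$. Then $|w|=1$, and $w(O_k)=\theta^{K-k}-\theta^K$ for $k\le K$. Among $K$ participants of weight one, give participant $k$ all $\theta^{K-k}$ units of $o_k$, and complete her assignment with $o_m$. This trade has margin $\theta^K=c_m$. ∎

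**Proof of Proposition 3.** Apply Lemma 1 to the set of all endowments, with $\varepsilon+\delta<g<\gamma_m$. For each $j\in J$, add a group of $N^{k_j}$ aligned agents. Their endowment is $\omega_j$ with all its mass on $O_{k_j}$ moved to $o_m$.

Only $J$ and the groups with index below $k_j$ own objects in $O_{k_j}$. So $q(O_{k_j})\le2|J|N^{k_j-1}$, and some agent $i$ in $j$'s group has $p_i(O_{k_j})\le2|J|/N$. The endowment advantage of $j$ over $i$ is $\omega_j(O_{k_j})$. Thus $\delta$-bounded envy implies
$$p_j(O_{k_j})\le\omega_j(O_{k_j})+\delta+2|J|/N,$$
which gives (2) for large $N$. ∎

**Preliminaries for Propositions 4 and 5.** Delete zero-quota objects and agents who own nothing. Such agents cannot block, and the envy conditions involving them hold automatically.

Call $x$ *frugal* for $i$ at prices $\pi$ if $x_o>0$ and $o'\succ_io$ imply $\pi_{o'}>\pi_o$. If $y\succsim_i^{sd}x$ and $|y|=|x|$, matching quantiles shows that $y$ arises from $x$ by moving mass to weakly better objects. Consequently, for such $y$ and a frugal $x$ of finite cost,
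$$\pi\cdot y\ge\pi\cdot x,\quad\text{strictly if }y\ne x. \tag{4}$$
Summing (4) shows that an allocation is sd-efficient if all its assignments are frugal at a common finite price vector. The same holds for a limit of such allocations, since its support is contained in the support of every sufficiently late term.

For $\eta\in(0,1)$, fix $M>|I|/(\eta\min_oq_o)$.

**Lemma 2.** *Let $\pi\in[0,M]^O$ and $z\in\mathbb R^O$ satisfy the following conditions: (i) $z_o<0$ implies $\pi_o=0$, and $z_o>0$ implies $\pi_o=M$; (ii) $\pi\cdot z\le|I|-\eta\,\pi\cdot q$; (iii) $\sum_oz_o=0$ if some price is zero. Then $z=0$.*

*Proof.* If some $z_o>0$, then (i) gives $\pi\cdot z>0$, while the right side of (ii) is negative. So $z\le0$. If some $z_o<0$, its price is zero, which contradicts (iii). ∎

**Proof of Proposition 4.** For $\delta=0$, use Equal-BTM, since no allocation is $1$-blocked. Assume $\delta>0$.

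(**Menu part**) Given $\pi$, define $B(o,t)=\{o':\pi_{o'}\le\pi_o+t\}$ for $t\in[0,1]$. Let $f_i(o,o')$ be $(1-\delta)\omega_{i,o}$ times the measure of those $t$ for which $o'$ is $i$'s best object in $B(o,t)$. Put $x_i=\sum_of_i(o,\cdot)$. Both $f_i$ and $x_i$ are continuous in $\pi$, and $x_i$ is frugal. Define
$$\begin{aligned}\sigma_i(\pi)&=1+(1-\delta)\pi\cdot\omega_i-\pi\cdot x_i\\&=1-(1-\delta)|\omega_i|+\sum_{o,o'}f_i(o,o')(\pi_o+1-\pi_{o'}).\end{aligned} \tag{5}$$
Every term of the last sum is nonnegative, so $\sigma_i(\pi)\ge\delta$.

(**Market part**) Fix strictly positive utilities $u_i$ representing $\succ_i$. Agent $i$ chooses $v_i$ to maximize $u_i\cdot v$ over
$$V_i=\{v\ge0:\ |v|\le(\delta+\eta)|\omega_i|,\ v\succsim_i^{sd}\delta\omega_i\}$$
subject to $\pi\cdot(v-\delta\omega_i)\le\sigma_i(\pi)$. The point $\delta\omega_i$ satisfies the budget strictly. Hence demand is nonempty, convex-valued and upper hemicontinuous. Every optimum is frugal, because moving mass to a better object that costs no more is feasible and raises utility.

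Let $z=\sum_i(x_i+v_i)-(1+\eta)q$. Kakutani's theorem gives prices $\pi$ and optimal choices such that $\pi$ maximizes $\pi'\cdot z$ over $\pi'\in[0,M]^O$. This is condition (i) of Lemma 2. Summing the budgets gives (ii). If an object is free, every $v_i$ has maximal size, which gives (iii). So $z=0$, and therefore $|v_i|=(\delta+\eta)|\omega_i|$ for all $i$.

(**Limit**) Mark these equilibria with a superscript $\eta$. Let $\eta\to0$ along a sequence on which $f_i^\eta,x_i^\eta,v_i^\eta$ converge, and now write $f_i,x_i,v_i$ for the limits. Then $p_i=x_i+v_i$ defines an sd-efficient allocation. It is IR because $o\in B(o,t)$ and $v_i\succsim_i^{sd}\delta\omega_i$.

For $U\in\mathcal U_i$, let $\alpha_o$ be the measure of those $t$ for which $B(o,t)$ meets $U$ at prices $\pi^\eta$. Then
$$x_i^\eta(U)=(1-\delta)\sum_o\alpha_o\omega_{i,o},\qquad x_j^\eta(U)\le(1-\delta)\sum_o\alpha_o\omega_{j,o}.$$
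Thus $x_j(U)-x_i(U)\le\sum_o(\omega_{j,o}-\omega_{i,o})^+$. Since $v_j(U)\le\delta$, the allocation satisfies $\delta$-bounded envy.

(**Core**) Suppose that $S$ $(1-\delta)$-blocks $p$ through $y$, and fix $i\in S$. Divide the upward moves from $p_i$ to $y_i$ between the two parts. This gives $y_i=x'+v'$, where $x'\succsim_i^{sd}x_i$, $v'\succsim_i^{sd}v_i$, and sizes are preserved. Since $\Delta_i(y_i,p_i)>1-\delta\ge|x_i|$, we have $v'\ne v_i$. Hence $u_i\cdot v'>u_i\cdot v_i$.

Choose $\theta\in(0,1)$ such that $\theta v'+(1-\theta)\delta\omega_i$ still has higher utility than $v_i$. This vector lies in $V_i$ for every $\eta$. For small $\eta$ it is better than $v_i^\eta$, and so is unaffordable at $\pi=\pi^\eta$. For small $\eta$ we also have $f_i^\eta\ge\theta f_i$ in every coordinate. Comparing the nonnegative terms in (5), we obtain
$$\theta\,\pi\cdot(v'-\delta\omega_i)>\sigma_i(\pi)\ge\theta\,[1+(1-\delta)\pi\cdot\omega_i-\pi\cdot x_i].$$
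The support of $x_i$ lies in that of $x_i^\eta$, so (4) gives $\pi\cdot x'\ge\pi\cdot x_i$. It follows that $\pi\cdot y_i>\pi\cdot\omega_i$. One small $\eta$ works for all $i\in S$, contradicting $\sum_{i\in S}y_i=\sum_{i\in S}\omega_i$. ∎

**Proof of Proposition 5.** Decreasing $\varepsilon$ and $\delta$ if necessary, assume $c=\varepsilon+\delta\in(c_m,1)$. Then $\beta=1-K(1-c^{1/K})$ lies in $(0,1)$. For $\rho\in[0,\infty]$ and $r\in[\varepsilon,c]$, define the cutoff
$$\tau(\rho,r)=\big(\min\{1,1/\rho\}-r\min\{1,\rho/\beta\}\big)^+.$$
It is continuous, nonincreasing in $\rho$, and $1$-Lipschitz in $r$. Also, $\tau(0,r)=1$ and $\tau(\rho,r)\ge\min\{1,1/\rho\}-r$.

(**Demand**) Given prices $\pi\in[0,M]^O$ and shortfalls $(r_i)\in[\varepsilon,c]^I$, put
$$\rho_{i,o}=\frac{|\omega_i|\,\pi_o}{1+(1-\eta)\pi\cdot\omega_i},\qquad \tau_{i,o}=\tau(\rho_{i,o},r_i),\qquad \ell_{i,o}=\Big(\tau_{i,o}-\max_{o'\succ_io}\tau_{i,o'}\Big)^+,$$
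where an empty maximum is zero. Equivalently, $i$ draws $t$ uniformly from $[0,1]$ and takes her best object with cutoff above $t$, if there is one. Thus $\ell_i$ is frugal at $\rho_i$, and hence at $\pi$. For every $U\subseteq O$,
$$\ell_i(U)\le\max_{o\in U}\tau_{i,o},\quad\text{with equality if }U\in\mathcal U_i. \tag{6}$$

Let $z=\sum_i|\omega_i|\ell_i-q$. Apply Brouwer's theorem to the map that replaces $\pi_o$ by $\pi_o+z_o$ and $r_i$ by $r_i+\rho_i\cdot\ell_i-1$, each truncated to its interval. At a fixed point, condition (i) of Lemma 2 holds, and
$$\rho_i\cdot\ell_i>1\Rightarrow r_i=c,\qquad \rho_i\cdot\ell_i<1\Rightarrow r_i=\varepsilon. \tag{7}$$

(**Market clearing**) Suppose that $\rho_i\cdot\ell_i>1$, so that $r_i=c$. Some price must be zero. Otherwise $|\ell_i|<1$, so some $z_o<0$, contradicting (i). Hence at most $K$ objects in the support of $\ell_i$ have $\rho_{i,o}>\beta$. In order of preference, their cutoffs satisfy $0=t_0<t_1<\dots<t_L\le1-c$. The $l$-th has amount at most $t_l-t_{l-1}$, and its $\rho_{i,o}$ is at most $1/(t_l+c)$. The other objects contribute at most $\beta$. By (3),
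$$\rho_i\cdot\ell_i\le\beta+K(1-c^{1/K})=1,$$
a contradiction.

So $\rho_i\cdot\ell_i\le1$ for all $i$, which gives (ii). A zero price makes every $|\ell_i|=1$, which gives (iii). By Lemma 2, $z=0$, and therefore $|\ell_i|=1$ for all $i$.

(**Limit**) Let $\eta\to0$ along a sequence on which $\rho_i^\eta\to\rho_i\in[0,\infty]^O$ and $r_i^\eta\to r_i$ for all $i$. Then $\ell_i^\eta\to\ell_i$, where $\ell_i$ is given by the same cutoff formulas. The allocation $p_i=|\omega_i|\ell_i$ is sd-efficient. Agents with equal endowments have equal vectors $\rho_i$, so their cutoffs differ by at most $c-\varepsilon=\delta$. By (6), $p$ satisfies $\delta$-EENE.

(**Core**) Suppose that $S$ $\varepsilon$-blocks $p$ through $y$. Fix $i\in S$ and write $y_i=|\omega_i|\ell'$. Then $\ell'\succsim_i^{sd}\ell_i$, and $\ell'(U)>\ell_i(U)+\varepsilon$ for some $U\in\mathcal U_i$. We claim that $\rho_i\cdot\ell'>1$, with the convention $\infty\cdot0=0$.

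If $r_i=\varepsilon$, let $\rho^*=\min_{o\in U}\rho_{i,o}$. By (6), $1\ge\ell'(U)>\min\{1,1/\rho^*\}$. So $\rho^*>1$ and $\rho_i\cdot\ell'\ge\rho^*\ell'(U)>1$.

If $r_i>\varepsilon$, then (7) gives $\rho_i^\eta\cdot\ell_i^\eta=1$ for small $\eta$. On the support of $\ell_i^\eta$ we have $\rho_{i,o}^\eta<1/r_i^\eta$, which stays bounded. Hence $\rho_i\cdot\ell_i=1$. Since $\ell_i$ is frugal at $\rho_i$ and $\ell'\ne\ell_i$, the claim follows from (4).

For small $\eta$, the claim gives $(1-\eta)\rho_i^\eta\cdot\ell'>1$, and thus $\pi^\eta\cdot y_i>\pi^\eta\cdot\omega_i$. Summing over $S$ yields a contradiction. ∎

**Proof of Proposition 6.** Let $L\ge3$ be a large integer.

(1) Let $L^2$ agents share equally one unit of $a$, $L$ units of $b$, and $L^2-L-1$ units of $c$. Agent 1 ranks $b\succ c\succ a$. A set $A$ of $2(L-1)$ agents ranks $a\succ c\succ b$. The other $(L-1)^2$ agents rank $a\succ b\succ c$.

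Let $p$ be in the weak core. By IR, everyone except agent 1 receives at least $1/L^2$ of $a$, and their excesses total at most $1/L^2$. Hence at most $L-1$ of them receive $1/(L(L-1))$ or more. Choose $L-1$ members of $A$ who receive less. Together with agent 1, they own $1/L$ of $a$ and one unit of $b$. They can give $b$ to agent 1, and divide their $a$ and $c$ equally among the others. This $0$-blocks $p$ unless $p_{1,b}=1$.

Some agent who ranks $a\succ b\succ c$ receives at most $(L+1)/(L-1)^2$ of $\{a,b\}$. Her envy toward agent 1 therefore exceeds $\delta$ for large $L$.

(2) We first build an economy with all quotas at most one. Its objects are $a,b,z_1,\dots,z_{L-1}$. Put $\alpha=1/(4L^2)$, and choose $0<\beta\le\alpha/(2L^2)$ such that $1/((L-1)\beta)$ is an integer.

- Agents $1,\dots,L$ each own $\alpha$ of $a$ and $1/L$ of every $z_k$. Agent 1 ranks $b$ first and $a$ second. The others rank $a$ first and $b$ second.
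- For each $k$, there is a class of $1/((L-1)\beta)$ agents. Each owns $\beta$ of $b$, and ranks $a$ first and $z_k$ second.

Let $p$ be IR, and let $\alpha_k$ be the amount of $a$ received by class $k$. IR for agents $2,\dots,L$ gives $\sum_k\alpha_k\le\alpha$. In class $k$, select agents in increasing order of $p_{i,a}$ until the sum of their values $\beta-p_{i,a}$ first exceeds $1/L$. This happens because $1/(L-1)-\alpha>1/L$, and every selected agent has $p_{i,a}<\beta$. The selected agents own at most $1/L+\beta+\alpha_k\le1/L+2\alpha$ of $b$. They thus form at most a fraction $1-1/(2L)$ of the class, and hold at most $(1-1/(2L))\alpha_k$ of $a$.

Divide agent 1's endowment of $z_k$ among them in proportion to $\beta-p_{i,a}$, and complete their assignments with $a$. Each receives strictly more $a$ than before, and otherwise only her second choice. Over all classes, this uses at most
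$$(1-1/(2L))\alpha+(L-1)\beta\le\alpha$$
of $a$, which agent 1 can supply. She keeps her remaining $a$ and receives their $b$, which exceeds $1-1/L$. So $p$ is $0$-blocked unless $p_{1,b}>1-1/L$. In that case $p_2(\{a,b\})<L\alpha+1/L$, and $\Delta_2(p_1,p_2)>1-3/L$.

Finally, we make the endowment matrix doubly stochastic. Add an agent who owns $1-L\alpha$ of $a$ and ranks $a$ first. All quotas now equal one, so $D=\sum_i(1-|\omega_i|)$ is a positive integer. Add $D$ new objects, and give each agent $i$ the share $(1-|\omega_i|)/D$ of each. Let everyone rank the new objects above the old ones, in a common order.

By induction along that order, IR forces everyone to keep exactly her shares of the new objects. It then forces the added agent to keep her $a$. Each IR allocation thus restricts to an IR allocation of the original economy. The blocking reallocation extends by leaving the new shares in place. Agents 1 and 2 still have equal endowments, and the envy bound is unchanged. Taking $1-3/L\ge\delta$ completes the proof. ∎
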